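\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[Big data as a halting oracle]{Big Data as a Halting Oracle:\\ The Cost of Escaping a Simplicity Bubble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abrah\~ao et al.\ showed that a bias toward simplicity does not stop very large datasets from deceiving a learning algorithm. We determine how much of this deception is caused by the learner being an algorithm. Draw a dataset from the universal distribution, conditioned on its size reaching a threshold. For every decidable success criterion there is a $k$-bit learner that, at all thresholds from $n$ on, comes within $\sigma^{O(1)}2^{-\sigma}$ of the best learner of any kind, computable or not. Here $\sigma=\min\{k,g(n+k)\}$, and $g$ is the inverse Busy Beaver function for machines with a halting oracle. The bound is optimal up to the polynomial factor, even for randomised learners. The same law governs the exact computation of prefix complexity. In particular, for each $\varepsilon>0$, one algorithm computes the complexity of the dataset with error probability below $\varepsilon$ at every threshold. The results rest on a coding theorem for large data: conditioning on size turns the a priori probability of a model into its a priori probability relative to the halting problem, up to a small factor whose exponent we determine.
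\end{abstract}

\maketitle

\section{Introduction}

The universal distribution is the usual mathematical form of Occam's razor. One may hope that it protects a learner from the spurious regularities found in any large body of data \cite{CL}. Abrah\~ao, Zenil, Porto, Winter, Wehmuth and D'Ottaviano \cite{AZ} argued that it does not. Above a Busy Beaver size, they find a deceiving dataset that is as probable as any other single dataset, up to a factor depending on the learner. They call this the \emph{simplicity bubble effect} (see also \cite{AC}) and attribute it to the data being more complex than the learner. They propose that reliable prediction requires ``caging'' the complexity of the data near that of the learner, and they suggest that learners built on algorithmic information theory could do better. They leave truly randomised learners as an open problem.

A learner can be deceived for two reasons. The available data may leave the fresh data undetermined, so that even an ideal Bayesian fails. Or the learner may be too weak to extract what the available data do determine. Only the second reason is a limitation of algorithms, and a comparison between single datasets does not measure it.

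In this article we measure it. Without conditioning on size the problem is easy, because a finite table covers most of the universal distribution. Once the dataset is known to be large enough, any given table is useless, and all the remaining datasets are far more complex than the learner. We show that almost all of the deception is nevertheless of the first kind, and we find the size of the remainder.

Formally, let $\PP_n$ be the universal distribution conditioned on size at least $n$. Let $\K$ be prefix complexity, let $\K'$ be prefix complexity relative to the halting problem, and put $g(N)=\min_{B>N}\K'(B)$. Let $E(k,n)$ be the least error that a $k$-bit algorithm can guarantee at all thresholds $n'\ge n$. The error is either the probability of failing to output $\K(D)$ exactly, or the excess probability of deception over the best possible learner. Our main result, Theorem~\ref{thm:main}, is
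\begin{equation}\label{eq:law}
 E(k,n)=2^{-\sigma\pm O(\log\sigma)},\qquad \sigma=\min\{k,\;g(n+k)\}.
\end{equation}
For learning, the upper bound holds for every decidable success criterion, and the lower bound holds for an explicit one.

Two further results lead to \eqref{eq:law}. Theorem~\ref{thm:coding} says that under $\PP_n$, for large $n$, a model $h$ has probability about $2^{-\K'(h)}$ instead of $2^{-\K(h)}$. Theorem~\ref{thm:deceiver} gives an optimal form of the phenomenon in \cite{AZ}. At some threshold beyond $N$, a single dataset whose fresh part contains $N$ unpredictable bits has probability at least a constant times $2^{-g(N)}$ among all large datasets together.

The proofs use the approximations to Chaitin's $\Omega$ as a time scale. On this scale, conditioning on size becomes averaging over an interval that ends at $\Omega$. The Hardy--Littlewood maximal inequality and the randomness of $\Omega$ control all these averages at once, which gives the coding theorem. We then define a time bound of about $s$ bits such that any computation exceeding it on large data reveals $s$ bits of the halting probability relative to the halting problem. By the coding theorem, this has probability about $2^{-s}$.

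Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:setting} defines the source and the learners, and Section~\ref{sec:deception} defines the errors. The theorems are proved in Section~\ref{sec:results}. Section~\ref{sec:discussion} discusses formal theories, resource bounds and complexity caging.

\section{Background}\label{sec:background}

\subsection{Basic concepts in algorithmic information theory}

Fix a universal prefix machine $\U$ that can use an oracle. Reading or printing a bit takes one step. Let $\m(w)=\sum_{\U(p)=w}2^{-|p|}$ and $\Omega=\sum_w\m(w)$. We write $\m_r$ and $\Omega_r$ for the contributions of the programs that halt within $r$ steps. The symbols $\K'$, $\m'$ and $\Omega'$ refer to $\U$ with the halting problem $\emptyset'$ as oracle. The information that $w$ has about the halting problem is
\[
 I(w)=\max\{0,\;\K(w)-\K'(w)\}.
\]
Logarithms are binary, and strings are identified with integers. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ when both directions hold. We use the following standard facts \cite{DH,LV}.

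\begin{enumerate}
\item[(F1)] $\m(w)\asymp 2^{-\K(w)}$. If $a\ge0$ has sum at most $1$ and is lower semicomputed by an algorithm of complexity $k$, then $a\lesssim 2^k\m$. The same holds relative to $\emptyset'$.
\item[(F2)] $\K(x,y)=\K(x)+\K(y\mid x,\K(x))+O(1)$.
\item[(F3)] $\Omega$ is Turing equivalent to $\emptyset'$ and is Martin-L\"of random. Hence every lower semicomputable $f\colon[0,1]\to[0,\infty]$ with finite integral has $f(\Omega)<\infty$.
\item[(F4)] The first $s$ bits of $\Omega'$ have $\K'$-complexity at least $s-O(1)$.
\end{enumerate}

\subsection{Large outputs of a universal machine}

The tails of $\m$ are comparable to $\Omega-\Omega_n$ and are closely tied to Busy Beaver functions \cite{An,BS}. Vovk \cite{Vo} studies the universal measure of other exceptional sets. Ku\v{c}era and Slaman \cite{KS} showed that the remainder of any convergent computable increasing sequence is $O(\Omega-\Omega_n)$. Barmpalias and Lewis-Pye \cite{BL} proved that the ratio converges, and Titov \cite{Ti} extended their theorem. Our Lemma~\ref{lem:max} starts from the Ku\v{c}era--Slaman test. It bounds the ratios for infinitely many sequences together, in terms of $\m'$.

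Muchnik \cite{Mu} and Vereshchagin \cite{Ve} found that limits introduce the oracle $\emptyset'$. For example, $\liminf_n\m(h\mid n)\asymp\m'(h)$, where $n$ is given to the machine as an input \cite{BM}. The lower bound in Theorem~\ref{thm:coding} adapts their argument. Our upper bound holds at every threshold. It has no analogue in their setting, where $\limsup_n\m(h\mid n)$ is bounded below by a constant independent of $h$.

\subsection{Computable approximations to algorithmic information}

Solovay constructed a computable upper bound on $\K$ that is exact infinitely often \cite[Theorem~1.7.4]{Ga2}. Bounds that are infinitely often tight up to a constant are studied in \cite{BD,HKM}. These results and those of \cite{An,BS} give a computable minorant of $\m$ that carries some constant fraction of every tail. We bring the fraction arbitrarily close to $1$ and find the cost. In Bennett's terminology \cite{Be}, most large outputs are shallow. Approximate solutions of the halting problem under the uniform distribution are treated in \cite{BDS}.

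Legg \cite{Le} showed that about $k$ bits are necessary and sufficient to predict all $k$-bit computable sequences in the limit. Shen \cite{Sh} proved the corresponding result for eventual majorants. Our time bound is of the same kind as theirs, but it must also control computations that no total program describes. The doubling strategy in Theorem~\ref{thm:deceiver} comes from the game proof by Bauwens and Shen \cite{BaS} of G\'acs's theorem on the complexity of complexity \cite{Ga1}. What we add is to pay for the moves with the increments of $\Omega$.

\section{Learning from a universally distributed source}\label{sec:setting}

\subsection{The data generating source}

A \emph{dataset} is a pair $D=(x,y)$ of binary strings. Here $x$ is the \emph{available} data and $y$ is the \emph{fresh} data. The \emph{size} of $D$ is $|x|$. We encode pairs computably and injectively by strings longer than $x$, and we ignore outputs of $\U$ that are not codes. The empty string is $\lambda$.

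\begin{definition}[Large data]
Let $\bar\m(x)=\sum_y\m(x,y)$ and $T(n)=\sum_{|x|\ge n}\bar\m(x)$. The \emph{universal distribution at threshold $n$} is
\[
 \PP_n[(x,y)]=\m(x,y)/T(n)\qquad(|x|\ge n).
\]
\end{definition}

This is the source of \cite{AZ}, restricted by a lower bound on the size of the available data, as in their main theorem.

\subsection{Learners and criteria}

An \emph{algorithm} $P$ may toss fair coins and must halt with probability one on every input. It has \emph{$k$ bits} if its code has prefix complexity at most $k$. Any formal theory that it consults is part of its code. A \emph{learner} maps the available data $x$ to a string $h$, called a model.

\begin{definition}[Criterion]
A \emph{criterion} is a computable function $S(h,x,y)\in\{0,1\}$. A learner that returns $h$ on $x$ is \emph{deceived} by $(x,y)$ if $S(h,x,y)=0$.
\end{definition}

To recover the setting of \cite{AZ}, let $S=1$ mean that $h$ passes the optimality test both on the available data and on the total data. A learner that fails to fit the available data is then also counted as deceived, so it gains nothing by abstaining.

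No lower bound can hold for all criteria, since $S$ may be constant. Our lower bounds use the following one.

\begin{definition}[Shortlist criterion]
Models are finite sets of strings. The data specify a budget $R(x)$, equal to one plus the number of ones in $x$. We put $S(h,x,y)=1$ iff $y\in h$ and $h$ has at most $R(x)$ elements.
\end{definition}

\section{Avoidable deception and the scale of large data}\label{sec:deception}

For a criterion $S$, put
\[
 v(h,x)=\sum_y\m(x,y)S(h,x,y),\qquad v^*(x)=\sup_h v(h,x).
\]
The supremum of the success probability over all learners, with or without oracles, is $\sum_{|x|\ge n}v^*(x)/T(n)$.

\begin{definition}[Errors]
In the \emph{learning task} for $S$, the error of $P$ is its \emph{avoidable deception}
\[
 \err_n(P)=\frac1{T(n)}\sum_{|x|\ge n}\bigl(v^*(x)-\mathbf{E}\,v(P(x),x)\bigr),
\]
where the expectation is over the coins of $P$. In the \emph{complexity task}, $\err_n(P)$ is the probability that $P(D)\ne\K(D)$ when $D$ is drawn from $\PP_n$. For either task,
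\[
 E(k,n)=\min_{P\text{ has $k$ bits}}\ \sup_{n'\ge n}\err_{n'}(P).
\]
\end{definition}

\begin{definition}[Scale]
Let $g(N)=\min\{\K'(B):B>N\}$.
\end{definition}

Thus $\K'(B)<g(N)$ implies $B\le N$. The function $g$ is positive, nondecreasing and unbounded, and $g(N)=O(\log(N+2))$. If $f$ is strictly increasing and $\emptyset'$-computable, then
\begin{equation}\label{eq:g}
 g(f(N))=g(N)+O(1),
\end{equation}
because $B>N$ implies $f(B)>f(N)$. So even an ordinary Busy Beaver function changes the scale only by a constant.

\section{The law of very large datasets}\label{sec:results}

The first two lemmas are standard. We prove them in the form that we need.

\begin{lemma}\label{lem:tail}
We have $T(n)\le\Omega-\Omega_n$. If $(\beta_r)$ is a computable nondecreasing sequence of rationals with finite limit $\beta$, then $\beta-\beta_n\lesssim T(n)$. In particular, $T(n)\asymp\Omega-\Omega_n$.
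\end{lemma}

\begin{proof}
A program that prints a dataset of size at least $n$ runs for more than $n$ steps. For the second claim, give $(0^r,\lambda)$ the weight $\beta_{r+1}-\beta_r$ and apply (F1).
\end{proof}

\begin{lemma}\label{lem:stages}
There is a computable sequence of finite sets $H_r$ of pairs of strings such that, with $\omega_r=\sum_{(p,w)\in H_r}2^{-|p|}$:
\begin{enumerate}
\item $\omega_r\le1$ for all $r$;
\item if $\U^{\emptyset'}(p)=w$, then $(p,w)\in H_r$ for all large $r$;
\item $\liminf_r\omega_r=\Omega'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate $\emptyset'$ without repetition as $e_0,e_1,\dots$. Put $(p,w)$ in $H_r$ if $p$, with oracle $\{e_0,\dots,e_r\}$, halts with output $w$ within $r$ steps and queries only numbers below $e_r$. Kraft's inequality gives (1). Since $e_r\to\infty$, we get (2), and so $\liminf_r\omega_r\ge\Omega'$. For infinitely many $r$, all later elements exceed $e_r$. At these stages every computation counted is correct, so $\omega_r\le\Omega'$.
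\end{proof}

The next lemma is the main tool. It bounds the share of every tail that can carry a given label $h$.

\begin{lemma}\label{lem:max}
Let $a(i,h)\ge0$ be lower semicomputable with $\sum_{i,h}a(i,h)\le1$, and let $\eta>0$. Then, for all $n$ and $h$,
\[
 \sum_{i\ge n}a(i,h)\;\lesssim\;\m'(h)\,(1+I(h))^{1+\eta}\;T(n),
\]
with a constant that depends only on $a$ and $\eta$.
\end{lemma}

\begin{proof}
We may take $\eta$ rational. By Lemma~\ref{lem:tail} it suffices to bound
\[
 A(h)=\sup_n\frac{\sum_{i\ge n}a(i,h)}{\Omega-\Omega_n}.
\]
For rational $\theta>0$, let
\[
 G(h,\theta)=\Bigl\{z\in[0,1]:\ \exists\, n\le r\ \ \Omega_r<z<\Omega_n+\frac1\theta\sum_{i=n}^r a(i,h)\Bigr\}.
\]
These sets are uniformly effectively open, and $\Omega\in G(h,\theta)$ iff $A(h)>\theta$.

Let $\mu_h$ be the measure that puts mass $a(i,h)$ at the point $\Omega_i$, for each $i$. If $z\in G(h,\theta)$, then $\mu_h([\Omega_n,z])>\theta(z-\Omega_n)$ for some $n$. So $z$ lies in an open interval $J$ with $\mu_h(J)>\theta|J|$. A compact subset of $G(h,\theta)$ is covered by finitely many such intervals, and in a minimal cover no point lies in three of them. Hence $G(h,\theta)$ has Lebesgue measure at most $2\mu_h([0,1])/\theta$. By (F1) there is an integer $c$ such that
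\begin{equation}\label{eq:weak}
 |G(h,\theta)|\le c\,2^{-\K(h)}/\theta .
\end{equation}

For $j,l\ge0$, obtain $G_{h,j,l}$ by enumerating rational intervals of $G(h,2^{j-l})$ and stopping if the next one would bring the measure of their union above $c2^{-j}$. By \eqref{eq:weak}, nothing is lost when $l=\K(h)$. Define
\[
 f_h(z)=\sum_{j\ge0}\ \sum_{l\ge\K(h)}\frac{2^{j-l}}{(j+1)^{1+\eta}}\;\mathbf 1[z\in G_{h,j,l}].
\]
The condition $l\ge\K(h)$ is computably enumerable, so the $f_h$ are uniformly lower semicomputable. Moreover,
\[
 \int_0^1\sum_h f_h\;\le\;2c\sum_j(j+1)^{-1-\eta}\sum_h2^{-\K(h)}<\infty .
\]
By (F3), $\sum_hf_h(\Omega)<\infty$. Since $\emptyset'$ computes $\Omega$, the function $h\mapsto f_h(\Omega)$ is lower semicomputable relative to $\emptyset'$. So $f_h(\Omega)\lesssim\m'(h)$ by (F1).

If $A(h)\le2^{-\K(h)}$ we are done, as $\m\lesssim\m'$. Otherwise, every $j\ge0$ with $A(h)>2^{j-\K(h)}$ satisfies
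\[
 \frac{2^{j-\K(h)}}{(j+1)^{1+\eta}}\le f_h(\Omega)\lesssim\m'(h)\lesssim2^{I(h)-\K(h)} .
\]
This forces $j\le2I(h)+O(1)$. For the largest such $j$,
\[
 A(h)\le2^{j+1-\K(h)}\lesssim\m'(h)(j+1)^{1+\eta}\lesssim\m'(h)(1+I(h))^{1+\eta}.\qedhere
\]
\end{proof}

\subsection{Probability of models on very large datasets}

The map $Q$ in the next theorem may return the model fitted to the available data, the model fitted to the total data, or both. The hypothesis of part (2) corresponds to the extensibility condition of \cite{AZ}.

\begin{theorem}[Coding theorem for large data]\label{thm:coding}
Let $Q$ be a computable map from datasets to strings, and let $\eta>0$. The following hold with constants independent of $h$.
\begin{enumerate}
\item For every $h$,
\[
 \sup_n\PP_n[Q(D)=h]\lesssim\m'(h)\,(1+I(h))^{1+\eta}.
\]
\item If $Q$ takes the value $h$ on datasets of arbitrarily large size, then
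\[
 \liminf_n\PP_n[Q(D)=h]\gtrsim\m'(h).
\]
\item For $Q(x,y)=y$, the exponent $1+\eta$ in \textup{(1)} cannot be replaced by any number below $1$, even if $\sup$ is replaced by $\limsup$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply Lemma~\ref{lem:max}, taking $a(i,h)$ to be the $\m$-weight of the datasets of size $i$ with $Q(D)=h$.

(2) For each $r$ and each $(p,h)\in H_r$, search for a dataset of size at least $r$ with $Q(D)=h$. If one is found, add $2^{-|p|}(\Omega_{r+1}-\Omega_r)$ to its weight. The total weight is at most $1$. Now let $p$ be a shortest $\emptyset'$-program for $h$. For large $n$ we have $(p,h)\in H_r$ for all $r\ge n$. The datasets of size at least $n$ with $Q(D)=h$ then receive at least $2^{-\K'(h)}(\Omega-\Omega_n)$. Apply (F1) and Lemma~\ref{lem:tail}.

(3) Let $N=2^j$ with $j\ge1$. For a string $\zeta$, let $\m^\zeta(h)$ be the weight of the programs that halt with output $h$ within $|\zeta|$ steps, reading only oracle bits supplied by $\zeta$. Along the binary expansion of $\Omega$, these numbers increase to $\m^\Omega(h)\asymp\m'(h)$.

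Define strings $w(\zeta)$ recursively, starting from $w(\lambda)=\lambda$. Call $\zeta$ \emph{active} if $|w(\zeta)|<N$ and
\[
 \m^\zeta(h)>\tfrac4N\,2^{|w(\zeta)|-N}\quad\text{for all $h\in\{0,1\}^N$ extending $w(\zeta)$}.
\]
For a bit $b$, put $w(\zeta b)=w(\zeta)b$ if $\zeta$ is active, and $w(\zeta b)=w(\zeta)$ otherwise. For $h\in\{0,1\}^N$, let $d_h(\zeta)=2^{|w(\zeta)|-N}$ if $h$ extends $w(\zeta)$, and $d_h(\zeta)=0$ otherwise. Then $2d_h(\zeta)=d_h(\zeta0)+d_h(\zeta1)$ and $\sum_hd_h(\zeta)=1$. So there are uniformly computable measures $\nu_h$ on $[0,1]$ that give the dyadic interval of $\zeta$ the mass $2^{-|\zeta|}d_h(\zeta)$. For fixed $N$, their sum is Lebesgue measure. Applying (F1) to all $j$ together gives
\begin{equation}\label{eq:nu}
 \m(0^{r+1},h)\gtrsim j^{-2}\,\nu_h([\Omega_r,\Omega_{r+1})).
\end{equation}

Follow the prefixes of $\Omega$. Each active prefix discards half of the remaining strings $h$, and that half has $\m^\Omega$-weight above $2/N$. The discarded sets are disjoint, so $w$ stabilises at some length $l<N$. No later prefix is active. Hence some $h$ extending the final $w$ has $\m^\Omega(h)\le4d/N$, where $d=2^{l-N}$.

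Let $\zeta$ be a prefix of $\Omega$ past this point. The interval $[0.\zeta,\Omega)$ is the disjoint union of the dyadic intervals of the strings $\xi0$, where $\xi$ extends $\zeta$ and $\xi1$ is a prefix of $\Omega$. Each has $d_h(\xi0)=d$, so $\nu_h([0.\zeta,\Omega))=d(\Omega-0.\zeta)$. Let $n$ be least with $\Omega_n>0.\zeta$. Summing \eqref{eq:nu} over $r\ge n-1$ and using $\Omega-0.\zeta\ge T(n)$, we obtain
\[
 \PP_n[Q(D)=h]\gtrsim d/j^2\gtrsim\m'(h)\,N/\log^2N .
\]
As $\zeta$ grows, $n\to\infty$. Since $1+I(h)\lesssim N$ and $N$ is arbitrarily large, (3) follows.
\end{proof}

So the usual bias $2^{-\K(h)}$ survives on large data exactly for those models $h$ that have bounded information about the halting problem, among the models covered by (2). If $h$ consists of the first $k$ bits of $\Omega$, its probability rises from $O(2^{-k})$ to at least a constant times $k^{-2}$.

\subsection{A time bound for very large datasets}

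Conditioning on size gives the source access to $\emptyset'$, but Lemma~\ref{lem:max} shows that it gives little more. In particular, the source is unlikely to guess the bits of $\Omega'$. A learner can be given those bits. For $s\ge1$, put
\[
 u_s=\lfloor2^s\Omega'\rfloor,\qquad
 F_s(i)=\min\{r\ge i:\ \omega_r<(u_s+1)2^{-s}\}.
\]
By Lemma~\ref{lem:stages}, $F_s$ is total. It is computable from the pair $(s,u_s)$, and $\K(s,u_s)\le s+2\log s+O(1)$.

\begin{theorem}\label{thm:clock}
There are integers $t_s$, computable from $(s,u_s)$ with oracle $\emptyset'$, with the following property. Let $b_r(i)\ge0$ be a computable array of rationals that is nondecreasing in $r$, with limits $b(i)$ satisfying $\sum_ib(i)\le1$. Then
\begin{equation}\label{eq:clock}
 \sum_{i\ge n}\bigl(b(i)-b_{F_s(i)}(i)\bigr)\lesssim s^4\,2^{-s}\,T(n)\qquad\text{for all }n\ge t_s .
\end{equation}
If $F_s(i)$ is replaced by $\max\{F_s(i),t_s\}$, then \eqref{eq:clock} holds for all $n$. The constant depends only on the array.
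\end{theorem}

\begin{proof}
Let $n_s$ be least such that $\omega_r\ge u_s2^{-s}$ for all $r\ge n_s$. It exists because $\Omega'$ is irrational. Let $t_s\ge n_s$ be least with
\[
 \Omega-\Omega_{t_s}<2^{-s}(\Omega-\Omega_{n_s}).
\]
The oracle $\emptyset'$ finds both numbers from $(s,u_s)$.

For each $s\ge1$ and $r\ge i$, give the increment $b_{r+1}(i)-b_r(i)$ the label
\[
 \Bigl(s,\ \bigl\lfloor 2^s\min_{i\le r'\le r}\omega_{r'}\bigr\rfloor\Bigr).
\]
This labelling is computable and does not use $u_s$. Let $a(i,(s,u))$ be the sum of the increments at $i$ with label $(s,u)$, divided by $s(s+1)$. Then $a$ is lower semicomputable and has total sum at most $1$.

If $i\ge n_s$ and $r\ge F_s(i)$, the minimum above lies in $[u_s2^{-s},(u_s+1)2^{-s})$, so the label is $(s,u_s)$. Therefore
\[
 b(i)-b_{F_s(i)}(i)\le s(s+1)\,a(i,(s,u_s))\qquad(i\ge n_s).
\]
By (F4), $\m'(s,u_s)\lesssim2^{-s}$. Also $1+I(s,u_s)\lesssim s$. Lemma~\ref{lem:max} with $\eta=1$ now gives \eqref{eq:clock} for all $n\ge n_s$.

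For $n<n_s$, apply Lemma~\ref{lem:tail} to $\beta_r=\sum_{i\le r}b_r(i)$:
\[
 \sum_i\bigl(b(i)-b_{t_s}(i)\bigr)\le\beta-\beta_{t_s}\lesssim\Omega-\Omega_{t_s}\le2^{-s}(\Omega-\Omega_n)\lesssim2^{-s}T(n).\qedhere
\]
\end{proof}

\subsection{A single deceiving dataset}

Theorem~\ref{thm:clock} needs the enormous number $t_s$, either as a bound on the data or as part of the program. The next construction shows why.

\begin{theorem}\label{thm:deceiver}
For every $N$ there are $n>N$ and a string $y$ such that
\[
 \K(y\mid0^n)>N\qquad\text{and}\qquad\PP_n[(0^n,y)]\gtrsim2^{-g(N)} .
\]
\end{theorem}

\begin{proof}
We enumerate weights on datasets. A \emph{run} of a pair $(p,B)$ is a maximal interval of stages $r\ge B$ at which $(p,B)\in H_r$. A run that begins at stage $r_0$ sets $\delta=2^{-r_0-2^B}$. It is divided into \emph{epochs}, the first of which begins at $r_0$.

Consider an epoch that began at stage $n$, and a stage $r\ge n$ of the run. Let $Y$ be the set of strings output within $r$ steps by programs shorter than $B$ that are given $0^n$. Put $\ell=2^{|Y|}\delta$. Since $|Y|<2^B$, we have $\delta\le\ell\le2^{-r_0}$.
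\begin{itemize}
\item If $\Omega_r-\Omega_n>\ell$, the epoch is \emph{completed}, and a new one begins at stage $r$.
\item Otherwise, if this value of $|Y|$ is new in the epoch, add $2^{-|p|}\ell$ to the weight of $(0^n,y)$, where $y$ is the first string outside $Y$.
\end{itemize}

Successive payments in an epoch at least double. So an epoch completed at stage $r$ spends at most $2\cdot2^{-|p|}(\Omega_r-\Omega_n)$. The pair $(p,B)$ belongs to $H_{r'}$ throughout the epoch. Hence all completed epochs together spend at most
\[
 2\sum_{r'}\omega_{r'}(\Omega_{r'+1}-\Omega_{r'})\le2 .
\]
Each run has at most one epoch that is not completed, and that epoch spends at most $2\cdot2^{-|p|}2^{-r_0}$. These epochs together spend at most $2\sum_{r_0}\omega_{r_0}2^{-r_0}\le4$. By (F1), the weights are $\lesssim\m$.

Choose $B>N$ and a $\emptyset'$-program $p$ for $B$ with $|p|=g(N)$. The pair $(p,B)$ has an infinite run. Each completed epoch of this run increases $\Omega_r$ by more than $\delta$, so some epoch is never completed. Let it begin at $n\ge B$, and let $\ell$ and $y$ be its final values. Then $\Omega-\Omega_n\le\ell$ and $\K(y\mid0^n)\ge B$. The weight of $(0^n,y)$ is at least
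\[
 2^{-|p|}\ell\ge2^{-g(N)}(\Omega-\Omega_n)\ge2^{-g(N)}T(n).\qedhere
\]
\end{proof}

This dataset does not depend on a learner. It is unpredictable for all learners with fewer than $N-O(1)$ bits at once.

The exponent is optimal up to $O(\log g(N))$. To see this, let $N$ be large and put $s=g(N)-\lceil3\log g(N)\rceil$, so that $t_s\le N$. Suppose that $n\ge N$ and $\PP_n[(x,y)]\ge Cs^42^{-s}$, with $C$ a large constant. Apply Theorem~\ref{thm:clock} to the $\m_r$-weight of the datasets of size $i$. It gives $\m_{F_s(|x|)}(x,y)\ge2^{-s}T(n)\ge2^{-s}\bar\m(x)$. So $y$ is among the $2^s$ heaviest continuations of $x$ found in time $F_s(|x|)$, and $\K(y\mid x)\le2s+O(\log s)<N$.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $k$ be sufficiently large, let $n\ge0$, and put $\sigma=\min\{k,g(n+k)\}$.
\begin{enumerate}
\item For the complexity task, and for the learning task with any criterion,
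\[
 E(k,n)\lesssim\sigma^{9}\,2^{-\sigma}.
\]
This bound is achieved by a deterministic algorithm.
\item For the complexity task, and for the learning task with the shortlist criterion,
\[
 E(k,n)\gtrsim\sigma^{-2}\,2^{-\sigma}.
\]
\end{enumerate}
The constants depend only on $\U$ and the criterion.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Since $E\le1$, we may assume that $\sigma$ is large. Put $s=\sigma-\lceil5\log\sigma\rceil$ and $F(i)=\max\{F_s(i),k\}$. An algorithm that consists of $F$ and a fixed amount of further code has complexity at most
\[
 s+2\log s+2\log k+O(1)\le\sigma-3\log\sigma+2\log k+O(1)\le k ,
\]
because $\sigma-3\log\sigma\le k-3\log k$. Also
\[
 \K'(2t_s)\le s+2\log s+O(1)<g(n+k),
\]
so $2t_s\le n+k$. Thus $t_s\le n$ or $t_s\le k$. In both cases, Theorem~\ref{thm:clock} gives, for all $n'\ge n$,
\begin{equation}\label{eq:late}
 \sum_{i\ge n'}\bigl(b(i)-b_{F(i)}(i)\bigr)\lesssim s^42^{-s}\,T(n')\lesssim\sigma^92^{-\sigma}\,T(n').
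\end{equation}

For the complexity task, let $b_r(i)$ be the $\m_r$-weight of the datasets of size $i$. On a dataset $D$ of size $i$, output the least length of a program that produces $D$ within $F(i)$ steps, or $0$ if there is none. If the answer is wrong, every shortest program for $D$ exceeds the time bound. Then $D$ contributes at least $2^{-\K(D)}\gtrsim\m(D)$ to $b(i)-b_{F(i)}(i)$. So \eqref{eq:late} bounds the error.

For the learning task, put
\[
 v_r(h,x)=\sum_y\m_r(x,y)S(h,x,y),\qquad b_r(i)=\sum_{|x|=i}\ \max_{h\le r}v_r(h,x).
\]
These rationals are computable, and $b(i)=\sum_{|x|=i}v^*(x)$. On input $x$, let $r=F(|x|)$ and return a model $h\le r$ that maximises $v_r(h,x)$. Since $v\ge v_r$, \eqref{eq:late} bounds the avoidable deception.

\medskip
\emph{Lower bound.} Let $P$ have $k$ bits, and put $\gamma=g(n+k)$. It suffices to show that its error is $\gtrsim2^{-k}$ at all large thresholds, and $\gtrsim\gamma^{-2}2^{-\gamma}$ at some threshold above $n$.

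For the shortlist criterion we use the implication
\begin{equation}\label{eq:swap}
 S(h,x,y)=0\quad\Longrightarrow\quad v^*(x)-v(h,x)\ge\m(x,y)-\bar\m(x)/R(x).
\end{equation}
Indeed, if $h$ exceeds the budget, replace it by $\{y\}$. If $h$ has room, add $y$. Otherwise exchange its lightest element for $y$.

\medskip
\emph{Step 1: large thresholds, complexity task.} For each $r$, search for a dataset $D_r$ of size at least $r$ on which $P$ outputs a number above $r$ with probability greater than $1/3$. Suppose the search fails for some $r$. Only finitely many datasets have $\K(D)\le r$, so the error is at least $2/3$ at all large thresholds.

Otherwise, $\K(D_r)\le k+O(\log r)\le r$ for large $r$, and $P$ errs on $D_r$ with probability greater than $1/3$. Add the weight $\Omega_{r+1}-\Omega_r$ to $D_r$ for each $r$. By (F1) and Lemma~\ref{lem:tail}, the set $\{D_r:r\ge n'\}$ has $\PP_{n'}$-probability $\gtrsim2^{-k}$.

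\medskip
\emph{Step 2: large thresholds, learning task.} For each $i$, search for $y_i$ such that $(1^i,y_i)$ deceives $P$ with probability greater than $1/2$. Such a string exists, because finitely many finite sets carry more than half of the distribution of $P(1^i)$. Let $\tau(i)=\sum_{|x|=i}\bar\m(x)$. By (F1), $\m(1^i,y_i)\ge c2^{-k}\tau(i)$ for a constant $c>0$. Since $\bar\m(1^i)\le\tau(i)$, \eqref{eq:swap} gives
\[
 \err_{n'}(P)\ge\tfrac12\bigl(c2^{-k}-\tfrac1{n'+1}\bigr).
\]

\medskip
\emph{Step 3: one threshold, complexity task.} Apply Theorem~\ref{thm:deceiver} with $N=2^{n+k}$. By \eqref{eq:g}, we obtain $n'>N$, $x=0^{n'}$ and $y$ with
\begin{equation}\label{eq:dom}
 \K(y\mid x)>N,\qquad\m(x,y)\gtrsim2^{-\gamma}T(n').
\end{equation}
Since $\gamma=O(\log(n+k))$ and $k$ is large, every quantity of the form $k+O(\gamma)$ below is less than $N$.

Let $D=(x,\lambda)$. We have $2^{-\K(x)}\asymp\m(D)\le T(n')$. So (F2) and \eqref{eq:dom} give $\K(y\mid x,\K(x))\le\gamma+O(1)$. If $P(D)=\K(D)$ with probability greater than $1/2$, then $\K(\K(x)\mid x)\le k+O(1)$. This yields $\K(y\mid x)\le k+\gamma+O(1)$, contrary to \eqref{eq:dom}. Hence $P$ errs on $D$ with probability at least $1/2$. As $\m(D)\gtrsim\m(x,y)$, we get $\err_{n'}(P)\gtrsim2^{-\gamma}$.

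\medskip
\emph{Step 4: one threshold, learning task.} Keep $n'$, $x$ and $y$. Let $j=2\gamma+c_0$ and $\tilde x=1^{2^j}x$, where $c_0$ is a constant to be chosen. By (F1) and \eqref{eq:dom},
\[
 \m(\tilde x,y)\gtrsim j^{-2}2^{-\gamma}T(n'),\qquad \bar\m(\tilde x)/R(\tilde x)\le2^{-j}T(n'),
\]
with an implied constant independent of $c_0$. Choose $c_0$ so large that $\bar\m(\tilde x)/R(\tilde x)\le\m(\tilde x,y)/2$ for every $\gamma$.

Consider the strings $y'$ such that $S(P(\tilde x),\tilde x,y')=1$ with probability greater than $1/2$. There are at most $2R(\tilde x)$ of them, and they can be enumerated from $x$, $j$ and $P$. So each has $\K(y'\mid x)\le k+O(j)<N$, and $y$ is not among them. By \eqref{eq:swap},
\[
 \err_{n'}(P)\ge\frac{\m(\tilde x,y)}{4\,T(n')}\gtrsim\gamma^{-2}2^{-\gamma}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:eps}
For every $\varepsilon>0$ there is a total computable function $f$ such that
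\[
 \PP_n[f(D)=\K(D)]\ge1-\varepsilon\qquad\text{for all }n.
\]
Likewise, every computably enumerable set $W$ of datasets has a decidable subset $V$ with $\PP_n[W\setminus V]\le\varepsilon$ for all $n$.
\end{corollary}

\begin{proof}
The first claim holds because $E(k,0)\to0$. For the second, let $b_r(i)$ be the $\m_r$-weight of the datasets of size $i$ enumerated into $W$ within $r$ steps. Let $V$ consist of the datasets that, having size $i$, are enumerated within $\max\{F_s(i),t_s\}$ steps. Apply Theorem~\ref{thm:clock} with $s$ large.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} identifies two requirements for avoidable deception of about $2^{-s}$. The learner must have about $s$ bits. In addition, either the data or the learner must reach the size of the largest number that an $s$-bit program can print with a halting oracle. Up to $O(\log s)$ bits, the two requirements are necessary and together sufficient.

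Ordinary Busy Beaver sizes are too small to matter here, since by \eqref{eq:g} they change $\sigma$ only by a constant. True randomness does not help either, because the lower bounds allow it. This answers the question of \cite{AZ} about randomised learners in the present setting.

\subsection{Formal theories and resource bounds}

A formal theory is worth about as many bits as its axioms contain.

\begin{corollary}
Let $P_0,P_1,\dots$ be total deterministic learners, enumerated by an algorithm of complexity $k$. Under the shortlist criterion, $\liminf_n\err_n(P_e)\gtrsim2^{-k}$ for every $e$.
\end{corollary}

\begin{proof}
Repeat Step~2, with $y_i$ the first string outside $P_0(1^i)\cup\dots\cup P_i(1^i)$.
\end{proof}

This applies to the learners that a sound $k$-bit theory of arithmetic proves total, however long their programs are. Conversely, Peano arithmetic with the axiom ``$F_s$ is total'' is sound and has $s+O(\log s)$ bits. It proves the totality of a shortlist learner whose error is $O(s^42^{-s})$ at all large thresholds. The corollary also applies to the learners that run within any one computable time bound, which therefore keep a fixed positive error.

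\subsection{Complexity caging}

At large thresholds, every dataset is more complex than any fixed cage allows. Yet a fixed learner with $k$ bits comes within $k^{O(1)}2^{-k}$ of the optimum. So caging the data is not needed for near-optimal prediction. For the same reason, exact access to $\K$, or to any other oracle, improves on that learner by at most this amount. Deception may still be frequent, but almost all of it is shared by the ideal Bayesian learner.

These results have limits. The algorithms contain bits of $\Omega'$, so they cannot be found effectively, and they are extremely slow. The conditioning must be on a lower bound for the size. Given size exactly $n$, the dataset $(0^n,\lambda)$ has probability bounded away from zero, and no algorithm computes its complexity for all large $n$. Finally, we have not determined the polynomial factor in Theorem~\ref{thm:main}, which lies between $\sigma^{-2}$ and $\sigma^9$.

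\begin{thebibliography}{99}

\bibitem{AZ} F.~S. Abrah\~ao, H.~Zenil, F.~Porto, M.~Winter, K.~Wehmuth, I.~M.~L. D'Ottaviano, A simplicity bubble problem in formal-theoretic learning systems, arXiv:2112.12275.

\bibitem{AC} F.~S. Abrah\~ao, R.~P. Cavassane, M.~Winter, M.~Vitti Rodrigues, I.~M.~L. D'Ottaviano, A simplicity bubble problem and zemblanity in digitally intermediated societies, arXiv:2304.10681.

\bibitem{An} M.~Andreev, Busy beavers and Kolmogorov complexity, arXiv:1703.05170.

\bibitem{BL} G.~Barmpalias, A.~Lewis-Pye, Differences of halting probabilities, J. Comput. System Sci. 89 (2017). arXiv:1604.00216.

\bibitem{BaS} B.~Bauwens, A.~Shen, Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity, J. Symb. Log. 79 (2014).

\bibitem{Be} C.~H. Bennett, Logical depth and physical complexity, in: The Universal Turing Machine: A Half-Century Survey, Oxford University Press, 1988.

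\bibitem{BDS} L.~Bienvenu, D.~Desfontaines, A.~Shen, Generic algorithms for halting problem and optimal machines revisited, Log. Methods Comput. Sci. 12 (2016).

\bibitem{BD} L.~Bienvenu, R.~Downey, Kolmogorov complexity and Solovay functions, STACS 2009. arXiv:0902.1041.

\bibitem{BM} L.~Bienvenu, An.~Muchnik, A.~Shen, N.~Vereshchagin, Limit complexities revisited, Theory Comput. Syst. 47 (2010).

\bibitem{BS} L.~Bienvenu, A.~Shen, Random semicomputable reals revisited, in: Computation, Physics and Beyond, LNCS 7160, 2012. arXiv:1110.5028.

\bibitem{CL} C.~S. Calude, G.~Longo, The deluge of spurious correlations in big data, Found. Sci. 22 (2017).

\bibitem{DH} R.~G. Downey, D.~R. Hirschfeldt, Algorithmic Randomness and Complexity, Springer, 2010.

\bibitem{Ga1} P.~G\'acs, On the symmetry of algorithmic information, Soviet Math. Dokl. 15 (1974).

\bibitem{Ga2} P.~G\'acs, Lecture notes on descriptional complexity and randomness, arXiv:2105.04704.

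\bibitem{HKM} R.~H\"olzl, T.~Kr\"aling, W.~Merkle, Time-bounded Kolmogorov complexity and Solovay functions, Theory Comput. Syst. 52 (2013).

\bibitem{KS} A.~Ku\v{c}era, T.~A. Slaman, Randomness and recursive enumerability, SIAM J. Comput. 31 (2001).

\bibitem{Le} S.~Legg, Is there an elegant universal theory of prediction?, ALT 2006. arXiv:cs/0606070.

\bibitem{LV} M.~Li, P.~Vit\'anyi, An Introduction to Kolmogorov Complexity and Its Applications, 4th ed., Springer, 2019.

\bibitem{Mu} An.~A. Muchnik, Lower limits of frequencies in computable sequences and relativized a priori probability, Theory Probab. Appl. 32 (1987).

\bibitem{Sh} A.~Shen, Complexity of majorants, arXiv:2004.02844.

\bibitem{Ti} I.~Titov, Extending the Limit Theorem of Barmpalias and Lewis-Pye to all reals, arXiv:2407.14445.

\bibitem{Ve} N.~K. Vereshchagin, Kolmogorov complexity conditional to large integers, Theoret. Comput. Sci. 271 (2002).

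\bibitem{Vo} V.~Vovk, The universal measure of nonstochastic objects, arXiv:2608.27098.

\end{thebibliography}

\end{document}
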